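# Two-Sample Testing of Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two unknown Markov chains on $n$ states and the problem of deciding, from one trajectory of each, whether they are equal or $\varepsilon$-far in the spectral distance of Daskalakis, Dikkala and Gravin, who left two-sample testing open. We show that $n^{9/4}/\varepsilon$ steps are necessary and sufficient, up to logarithmic factors. The chains need not be symmetric, reversible or irreducible, and no mixing time, hitting time or stationary probability enters the bound. The trajectories may be the parts of one run before and after a change of dynamics at a random time, or they may leave from a common stationary state. Our test decomposes a trajectory into closed walks and runs in polynomial time. The lower bound holds even if the experimenter can alternate freely between the chains, so a single change of dynamics is nearly optimal.

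## I. INTRODUCTION

Two-sample testing asks whether two sets of observations come from the same source when neither source is known. For a dynamical system, it is the question of whether an intervention has changed the dynamics. The observations are then trajectories, and the two systems can be compared only at states that both trajectories happen to visit.

A natural measure of the difference between two Markov chains is the exponential rate at which their trajectories become distinguishable [1], [2]. Daskalakis, Dikkala and Gravin [1] developed property testing under this measure for symmetric chains, one of which is known. Among their open questions is the two-sample problem, in which both chains are accessible only through trajectories.

In this work we determine the trajectory length needed to test equality over the class of all finite chains. The answer is not the one suggested by independent sampling. A distribution on the $n^2$ transitions can be learned to squared Hellinger distance $\varepsilon$ from $O(n^2/\varepsilon)$ samples, whereas testing two chains takes polynomially more.

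### A. Related Work

For identity testing against a known symmetric chain, [1] gives a lower bound $\Omega(n/\varepsilon)$ and an upper bound involving the hitting time. The hitting time is removed in [3], with the bound $\tilde O(n/\varepsilon^4)$. Reversible chains with equal or nearly equal stationary distributions are treated in [4] and [5], at a cost that grows with the inverse of the smallest stationary probability. All these tests use the known transition matrix.

A second line of work measures the largest total variation distance between corresponding rows [6], [7], and includes two-sample tests for irreducible chains [7]. That distance requires visits to every state, so the bounds depend on quantities such as the cover time and are unbounded for fixed $n$. Prediction and estimation without mixing assumptions are studied in [8] and [9]. Experiments that switch between two chains are used in [10] to compare stationary rewards.

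For independent samples, two-sample testing is well understood [11]–[13]. We borrow from this literature the use of collision statistics, and the device of hiding light symbols behind shared heavy ones. Other borrowed tools are credited where they are used.

### B. Contributions

We prove that any two-sample test needs $\Omega(n^{9/4}/(\varepsilon\log^{3/2}n))$ steps. The hard pairs are non-reversible chains that share many transitions but no cycle other than self-loops.

We give a polynomial-time test that uses $\tilde O(n^{9/4}/\varepsilon)$ steps. It rests on a dichotomy. Either two far chains differ visibly on one transition, or one of them sends a large flow between two sets of states across which they share essentially no transition. These sets are unknown, and we find a single weighting of the transitions that serves for all of them.

Finally, we show that a trajectory of any chain spends most of its time in places where the test applies. This gives the upper bound under two sampling protocols. To our knowledge, these are the first two-sample guarantees for general chains that depend only on $n$ and $\varepsilon$.

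## II. PROBLEM FORMULATION

This section defines the testing problem and collects the facts about closed walks that we need.

### A. Two-Sample Testing

Let $P,Q$ be stochastic matrices on $[n]$, with $n\ge2$, and let $0<\varepsilon\le1/2$. Following [1], put
$$M_{ij}=\sqrt{P_{ij}Q_{ij}},\qquad \mathrm{Dist}(P,Q)=1-\rho(M),$$
where $\rho$ is the spectral radius. A test observes a trajectory $X$ of $P$ and a trajectory $Y$ of $Q$. It is *correct* if it accepts with probability at least $2/3$ when $P=Q$, and rejects with probability at least $2/3$ when $\mathrm{Dist}(P,Q)\ge\varepsilon$. We consider two protocols with horizon $T$.

- **Switch.** The initial state is arbitrary and $\tau$ is an independent uniform time in $\{0,\dots,T\}$. The system makes $\tau$ steps under $P$, which form $X$. It continues for $T-\tau$ steps under $Q$, which form $Y$.
- **Fork.** The state $X_0=Y_0$ is drawn from a stationary distribution of $P$. The two chains then run independently for $T$ steps each.

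Some link of this kind is necessary, and a worst-case common initial state is not enough. Let that state jump to a uniformly chosen one of $k$ closed pairs of states. In each pair, an independent fair bit decides whether $P$ stays or swaps. Let $Q$ use either the same bits or their complements, so that $P=Q$ or $\mathrm{Dist}(P,Q)=1$. With probability $1-1/k$ the trajectories enter different pairs, and then the two cases have the same law at every horizon. Independent stationary starts fail on the same example.

The question in [1] also allows a null hypothesis $\mathrm{Dist}(P,Q)\le\varepsilon_1$ with $\varepsilon_1>0$. In the present generality no horizon suffices for it. Take an irreducible pair at distance more than $\varepsilon$, and add a state that both chains enter with probability $\gamma^2$ per step. If they leave it with probability $\gamma$, the distance is at most $\gamma$. If they leave it at once, the distance exceeds $\varepsilon$ for small $\gamma$. As $\gamma\to0$, the observations have the same limit law in both cases. We therefore take $P=Q$ as the null hypothesis.

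We use the standard *stack* representation [14]. Each state $i$ carries an infinite sequence of independent samples from row $i$, and successive departures from $i$ read successive entries.

### B. Excursions and Commute Times

For the upper bound we fix a sufficiently large absolute constant $C_0$ and set
$$L=\lceil C_0\log(n/\varepsilon)\rceil,\qquad m=\frac{n^{5/4}L^6}{\varepsilon},\qquad T=\lceil nmL^8\rceil. \tag{1}$$
The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. As $C_0$ grows, $(\log T)/L$ tends to zero uniformly in $n$ and $\varepsilon$. An event is *negligible* if its probability is at most $T^Ce^{-cL}$. A union of $T^C$ such events is again negligible, and its probability is below $0.01$ for large $C_0$.

In this subsection, $P$ is irreducible on at most $n$ states, with stationary distribution $\pi$. An *excursion* from $s$ is the closed walk between two consecutive visits to $s$. Successive excursions are independent and identically distributed. Within an excursion we count visits by departures.

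Let $q_{sj}$ be the probability that an excursion from $s$ visits $j$, so that $q_{ss}=1$. Let $\kappa(i,j)$ be the expected time to travel from $i$ to $j$ and back, with $\kappa(i,i)=0$. Then $\kappa$ is a metric, and [15, Ch. 2]
$$q_{ij}=\frac1{\pi_i\,\kappa(i,j)}\qquad(i\ne j). \tag{2}$$

**Proposition 1.** *We have $\sum_{i,j}\pi_iP_{ij}\,\kappa(i,j)\le2n$.*

*Proof.* We use the known comparison with the symmetrized chain (see [16]). Consider the network with conductances $c_{xy}=(\pi_xP_{xy}+\pi_yP_{yx})/2$ and effective resistances $R(i,j)$. For $i\neq j$, let $f(x)$ be the probability that the chain started at $x$ hits $i$ before $j$. Then
$$\pi_iq_{ij}=\langle f,(I-P)f\rangle_\pi=\sum_{x<y}c_{xy}(f(x)-f(y))^2\ge\frac1{R(i,j)}$$
by Dirichlet's principle. Hence $\kappa\le R$. Foster's theorem [17] states that $\sum_{i<j}c_{ij}R(i,j)$ is the number of vertices minus one, and the claim follows. $\square$

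**Proposition 2.** *Outside a negligible event, the following holds for all states $s,j$ and every block of $r$ consecutive excursions among the first $T$ excursions from $s$.*

1. *If $rq_{sj}<L$, fewer than $4L$ excursions of the block visit $j$.*
2. *If $rq_{sj}\ge L$, at least $rq_{sj}/2$ of them visit $j$. The total number of visits to $j$ lies between $r\pi_j/(4\pi_s)$ and $4r\pi_j/\pi_s$.*

*Proof.* The case $j=s$ is trivial. Otherwise, the number $h$ of excursions that visit $j$ is binomial. Chernoff bounds give the first claim, and give $rq_{sj}/2\le h\le2rq_{sj}$ in the second case, except with probability $2e^{-cL}$.

Given $h$, the number of visits is a sum of $h$ independent geometric variables of mean $1/q_{js}$. It is within a factor $2$ of $h/q_{js}$ except with probability $2e^{-ch}$. By (2), $q_{sj}/q_{js}=\pi_j/\pi_s$. A union bound completes the proof. $\square$

## III. LOWER BOUND FOR ARBITRARY CHAINS

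We state the lower bound for a class of experiments that contains both protocols.

**Definition 1.** An *adaptive experiment* runs one trajectory, or two in succession. The initial states are fixed, or are a common draw from the stationary distribution of $P$. Before each step, the experimenter chooses from the history, possibly at random, whether $P$ or $Q$ is applied.

**Theorem 1.** *There are absolute constants $c_1>0$ and $n_0$ such that, for $n\ge n_0$, every adaptive experiment that yields a correct test needs at least*
$$c_1\frac{n^{9/4}}{\varepsilon\log^{3/2}n}$$
*steps. This holds even if $P$ and $Q$ are promised to be irreducible and aperiodic.*

*Proof.* We construct a random equal pair and a random far pair. Set
$$d=\lceil2\log_2n\rceil,\qquad k=\Big\lfloor\frac n{2(d+1)}\Big\rfloor,\qquad x=c_2\,k^{-3/4}d^{-1/4},$$
where $c_2$ is a small absolute constant. Note that $x\to0$ and $kx/\log n\to\infty$.

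Form layers $0,\dots,d$ of $k$ states each, and arrange the remaining states, at least $n/2$ of them, in a path. On the path, both chains stay with probability $1-\varepsilon$ and advance with probability $\varepsilon$. The last state of the path advances to a uniform state of layer $0$. Layer $d$ leads to the first state of the path.

A *cell* is a pair $(i,j)$ with $j$ in the layer after $i$. Independently for each cell, draw $z_{ij}\sim\mathrm{Bernoulli}(\eta)$ with $\eta=1/(2k)$, and an independent uniform sign $\sigma_{ij}$. The cell is *heavy* if $z_{ij}=1$. Its weights are
$$\begin{aligned}
\text{equal case:}&\quad a_{ij}=b_{ij}=x+z_{ij},\\
\text{far case:}&\quad a_{ij}=x(1+\sigma_{ij})+z_{ij},\qquad b_{ij}=x(1-\sigma_{ij})+z_{ij}.
\end{aligned}$$
The rows of $P$ and $Q$ are the normalized rows of $a$ and $b$. A zero row is replaced by a uniform one.

Call the instance *regular* if every row of $a$ and $b$ has sum at least $kx/2$, no column of $a$ or $b$ vanishes, and every column has at most $\log n$ heavy cells. By Chernoff bounds, this has probability $1-o(1)$ in both cases. The chains of a regular instance are irreducible and aperiodic. We need two propositions.

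**Proposition 3.** *In the far case, $\mathrm{Dist}(P,Q)=\varepsilon$ with probability $1-o(1)$.*

*Proof.* In a regular instance, $M$ vanishes on every cell that is not heavy. The expected number of heavy paths from layer $0$ to layer $d$ is $k^{d+1}\eta^d=k2^{-d}\le1/n$. If there is no such path, the only cycles in the graph of $M$ are the self-loops. Then $M$ is triangular after reordering the states, and $\rho(M)=1-\varepsilon$. $\square$

The *table* of an instance consists of independent counts $\mathrm{Poi}(a_{ij})$ and $\mathrm{Poi}(b_{ij})$ for all cells.

**Proposition 4.** *For small $c_2$, the laws of the table in the two cases are at total variation distance at most $1/10$.*

*Proof.* The cells are independent, so as in [13] it suffices to study one of them. Put
$$\lambda_0=\mathrm{Poi}(x)^{\otimes2},\qquad\lambda_1=\tfrac12\,\mathrm{Poi}(2x)\otimes\delta_0+\tfrac12\,\delta_0\otimes\mathrm{Poi}(2x).$$
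The pair of counts has law $\nu_h=(1-\eta)\lambda_h+\eta\,\lambda_h*\mathrm{Poi}(1)^{\otimes2}$, with $h=0$ in the equal case and $h=1$ in the far case.

The laws $\lambda_0,\lambda_1$ agree at $(u,v)$ when $u+v\le1$, and both are at most $(2x)^{u+v}/(u!\,v!)$. For $x\le1/2$, this gives $|\lambda_1-\lambda_0|(u,v)\le4x^2/(u!\,v!)$. Therefore
$$|\nu_1-\nu_0|(u,v)\le\frac{4x^2\,2^{u+v}}{u!\,v!},\qquad\nu_0(u,v)\ge\frac{\eta e^{-3}}{u!\,v!}.$$
Summing over $(u,v)$ gives $\chi^2(\nu_1\|\nu_0)\le32e^{11}kx^4$. There are $dk^2$ cells, so the Kullback–Leibler divergence between the tables is at most $32e^{11}c_2^4$. Pinsker's inequality gives the claim. $\square$

It remains to simulate a short experiment from the table. Listing the counts of a row in uniformly random order produces an initial segment of its stack, of independent Poisson length. For a regular instance, all these segments have length at least $kx/4$ with probability $1-o(1)$. The other transitions do not depend on the instance.

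A stationary start can be replaced by a uniform state of the path, at a cost $O(d/n)$ in total variation. Indeed, a lap spends expected time $1/\varepsilon$ in each path state and exactly $d+1$ steps in the layers.

Fix a regular instance and suppose the experiment makes at most $nk^2x/(400\varepsilon)$ steps. With probability $1-o(1)$, it makes at most $nk^2x/200$ advances. It then enters layer $0$ from the path at most $2+k^2x/100$ times.

Condition on the history before such an entry. Let $p_t$ be the largest probability that this passage visits a given state of layer $t$. Whichever matrices the experimenter applies, $p_0\le1/k$ and
$$p_{t+1}\le\frac4k+\frac{2\log n}{kx}\,p_t.$$
Thus $p_t\le8/k$ for large $n$. The number of visits to a layer state during these passages is dominated by a binomial variable of mean at most $0.09kx$, and the initial passages add at most two visits. With probability $1-o(1)$, no layer state is visited $kx/4$ times, and the simulation never exhausts a segment.

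By Proposition 4, the acceptance probabilities in the two cases differ by at most $1/10+o(1)$. By Proposition 3, correctness requires a difference of at least $1/3-o(1)$. Hence more than $nk^2x/(400\varepsilon)$ steps are needed, which is the stated bound. $\square$

The bound is a product of two factors. Each passage through the layers costs order $n/\varepsilon$ steps, and about $n^{5/4}$ passages are needed. The heavy cells hide the difference, but they must be sparse enough not to close a common cycle. The next section shows that this restriction is inherent.

## IV. UPPER BOUND BY EXCURSIONS

In this section, $X$ is an initial segment of a chain with matrix $P$, and $Y$ is generated from stacks for $Q$ that are independent of that chain. Both have at most $T$ steps. The initial state of $Y$ may depend on $X$.

The test examines every pair $(s,r)\in[n]\times[T]$ and accepts if at least one pair *passes* the procedure below.

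**Selection of a core.** The pair fails if $X$ contains fewer than $r$ complete excursions from $s$. Otherwise, the first $r$ of them form the *pilot*. Let $F_{ij}$ be its transition counts. The pilot is a closed walk, so $F$ is a circulation:
$$N_i:=\sum_jF_{ij}=\sum_jF_{ji}.$$
For $U\subseteq[n]$, write $N(U)=\sum_{i\in U}N_i$ and $\partial U=\sum_{i\in U,\,j\notin U}F_{ij}$.

**Definition 2.** A set $U$ is a *core* if each of its states is visited by at least $4L$ excursions of the pilot, and
$$N(U)>m\,(|U|+\partial U). \tag{3}$$

Maximizing $N(U)-m|U|-m\,\partial U$ over subsets of the eligible states is a minimum cut problem. If there is no core, the pair fails. Otherwise we select a core $U$ using only the pilot, and put $k=|U|$.

**Comparison of the trajectories.** Merge the states outside $U$ into one symbol $*$. For $i\in U$ and $j\in U\cup\{*\}$, let $a_{ij}=N_iP_{ij}$ and $b_{ij}=N_iQ_{ij}$.

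For each $i\in U$, read three consecutive batches of departures from $i$ in the part of $X$ after the pilot, and three in $Y$. The batch sizes are independent $\mathrm{Poi}(N_i)$ variables. The pair fails if the departures run out. Otherwise we obtain counts $\hat a^h_{ij}$ and $\hat b^h_{ij}$ for $h=0,1,2$.

For the analysis, we define these counts from infinite stacks, with fresh stacks for $P$ after the pilot. Given the pilot, they are independent Poisson variables with means $a_{ij}$ and $b_{ij}$. They equal the observed counts whenever the departures do not run out, so we never need to condition on that event.

The first check is
$$\Big|\sqrt{\hat a^0_{ij}}-\sqrt{\hat b^0_{ij}}\Big|\le\tfrac12\sqrt L\qquad\text{for all }i\in U,\ j\in U\cup\{*\}. \tag{4}$$

For the second check, let $E=\{(i,j)\in U^2:\hat a^0_{ij}\hat b^0_{ij}>0\}$ be the set of transitions seen under both chains. Recall that a matrix has *max-norm* at most $t$ if $w_{ij}=\langle f_i,g_j\rangle$ for vectors of squared length at most $t$. Define the compact convex set
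$$\mathcal W=\Big\{w\in\mathbb R^{U\times U}:\ \|w\|_{\max}\le2,\quad w\ge\tfrac1n\text{ entrywise},\quad w\le\tfrac2n\text{ on }E\Big\}.$$
Choose $w\in\mathcal W$ that maximizes $\sum_{i,j}\log w_{ij}$ to within an additive error $1$. This is a concave maximization with semidefinite constraints, and it takes polynomial time. The second check is
$$S:=\sum_{i,j\in U}w_{ij}\prod_{h=1}^2\big(\mathbf 1\{\hat a^h_{ij}>0\}-\mathbf 1\{\hat b^h_{ij}>0\}\big)\le\sqrt n\,L^2. \tag{5}$$
The pair passes if (4) and (5) both hold.

**Structure of far pairs.** We first determine how far chains must differ on a core.

**Proposition 5.** *Suppose $\mathrm{Dist}(P,Q)\ge\varepsilon$. Outside a negligible event, every core $U$ of every pilot satisfies one of the following.*

*(i) Some $i\in U$ and $j\in U\cup\{*\}$ have $(\sqrt{a_{ij}}-\sqrt{b_{ij}})^2>L$.*

*(ii) There are $A,B\subseteq U$ such that $\min(P_{ij},Q_{ij})\le e^{-L}$ on $A\times B$ and $\sum_{A\times B}a_{ij}\ge n^{5/4}L^4$.*

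*Proof.* We construct a potential that tends to decrease along shared transitions. A closed walk must recover this decrease elsewhere.

*Step 1: the potential.* The vector $v=\sum_{t\ge0}(1-\varepsilon/2)^{-t}M^t\mathbf 1$ is finite and positive, and $Mv\le(1-\varepsilon/2)v$. Fix a nonempty set $U$ of size $k$. For $j\in[n]$, let $u_j$ be the Lebesgue measure of
$$(-\infty,\log v_j]\ \cap\ \bigcup_{i\in U}[\log v_i-L,\ \log v_i+L].$$
Then $0\le u_j\le2kL$. Put $\Delta_{ij}=u_j-u_i$ for $i\in U$. If $\log(v_j/v_i)\ge-L$, then $\Delta_{ij}\le\log(v_j/v_i)$. Otherwise $\Delta_{ij}\le-L$. The rows of $M$ sum to at most one, so
$$\sum_jM_{ij}e^{\Delta_{ij}}\le1-\frac\varepsilon2+e^{-L}\le1-\frac\varepsilon4\qquad(i\in U). \tag{6}$$

*Step 2: its drift under $P$.* Let $\Gamma=\{(i,j):i\in U,\ Q_{ij}<P_{ij}/4\}$. Set $\Delta'=0$ on $\Gamma$ and $\Delta'=\Delta$ elsewhere. With $h_{ij}=(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$, we claim that
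$$P_{ij}e^{\Delta'_{ij}/2}\le\tfrac12M_{ij}e^{\Delta_{ij}}+\tfrac14(3P_{ij}-Q_{ij})+\tfrac54h_{ij}. \tag{7}$$
This is clear if $P_{ij}=0$. Otherwise let $y=\sqrt{Q_{ij}/P_{ij}}$. For $y<1/2$, (7) follows from $1+y^2\le5(1-y)^2$. For $y\ge1/2$, it follows from $e^{\Delta/2}\le ye^\Delta/2+1/(2y)$ and
$$\frac1{2y}-\frac{3-y^2}4=\frac{(1-y)^2(y+2)}{4y}\le\frac54(1-y)^2.$$
Summing (7) over $j$ and using (6) gives
$$\sum_jP_{ij}e^{\Delta'_{ij}/2}\le\exp\Big(-\frac\varepsilon8+\frac54\sum_jh_{ij}\Big).$$
This defines an exponential supermartingale over the steps taken from states of $U$, started at the first visit to $s$. Put $H=\sum_{i\in U}N_i\sum_jh_{ij}$. By Ville's inequality, except with probability $e^{-kL}$,
$$\frac12\sum_{i\in U,\,j}F_{ij}\Delta'_{ij}+\frac\varepsilon8N(U)\le\frac54H+kL. \tag{8}$$

*Step 3: uniformity.* For a fixed set $G$ of transitions, write $F(G)=\sum_GF_{ij}$ and $a(G)=\sum_GN_iP_{ij}$. The supermartingales $e^{F(G)-2a(G)}$ and $e^{a(G)/2-F(G)}$ show that, except with probability $2e^{-kL}$,
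$$F(G)\le2a(G)+kL,\qquad a(G)\le2F(G)+2kL. \tag{9}$$
We apply this to $\Gamma$, to $U\times U^c$, and to the rectangles $A_\theta\times B_\theta$, where
$$A_\theta=\{i\in U:u_i\le\theta\},\qquad B_\theta=\{j\in U:u_j>\theta+L\}.$$
There are at most $2k+1$ distinct rectangles, and at most $n^k$ sets $U$ of size $k$. Outside a negligible event, (8) and (9) therefore hold for all $s$, $r$ and $U$.

*Step 4: conservation of flow.* Let $U$ be a core for which (i) fails. Then $b_{i*}\le2a_{i*}+2L$, and (9) gives $\sum_ia_{i*}\le2\,\partial U+2kL$. Hence
$$H\le k^2L+\sum_{i\in U}(a_{i*}+b_{i*})\le9k^2L+6\,\partial U. \tag{10}$$
Since $F$ is a circulation, the flow into $U$ equals $\partial U$, and
$$\sum_{i\in U,\,j}F_{ij}\Delta_{ij}=\sum_{i\in U,\,j\notin U}F_{ij}u_j-\sum_{i\notin U,\,j\in U}F_{ij}u_j\ge-2kL\,\partial U. \tag{11}$$

On $\Gamma$ we have $P_{ij}\le4h_{ij}$, so $F(\Gamma)\le8H+kL$. For $i,j\in U$, the quantity $(\Delta_{ij}-L)_+$ is the measure of the set of $\theta\in[0,2kL]$ with $(i,j)\in A_\theta\times B_\theta$. Writing $a^\star=\max_\theta a(A_\theta\times B_\theta)$ and using (9), we obtain
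$$\sum_\Gamma F_{ij}\Delta_{ij}\le L(8H+kL)+2kL\,(2a^\star+kL)+2kL\,\partial U. \tag{12}$$
The sum in (8) is the left side of (11) minus that of (12). Together with (3) and (10), this gives
$$n^{5/4}L^6\,(k+\partial U)<\varepsilon N(U)\le C\,\big(k^2L^2+kL\,\partial U+kL\,a^\star\big).$$
As $k\le n$ and $L$ is large, it follows that $a^\star\ge n^{5/4}L^4$. On the maximizing rectangle $\Delta_{ij}>L$, so (6) gives $\min(P_{ij},Q_{ij})\le M_{ij}\le e^{-L}$. This is (ii). $\square$

**Signal and noise of the weights.** The rectangle in (ii) is unknown. The weights must give enough mass to every rectangle that avoids $E$, and little mass to the transitions likely to be seen under both chains. Put $\alpha_{ij}=1-e^{-a_{ij}}$ and $\beta_{ij}=1-e^{-b_{ij}}$.

**Proposition 6.** *Every rectangle $A\times B\subseteq U^2$ disjoint from $E$ satisfies*
$$\sum_{A\times B}\frac1{w_{ij}}\le e^2k^2. \tag{13}$$
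*Moreover, given the pilot and outside a negligible event,*
$$\sum_{i,j\in U}w_{ij}^2\,\alpha_{ij}\beta_{ij}\le nL^2. \tag{14}$$

*Proof.* The first claim uses the optimality argument of Kiefer and Wolfowitz [18]. The exact maximizer $w^\star$ satisfies $\sum w'_{ij}/w^\star_{ij}\le k^2$ for all $w'\in\mathcal W$. With $y_{ij}=w_{ij}/w^\star_{ij}$, it follows that $\sum(y_{ij}-1-\log y_{ij})\le1$. All terms are nonnegative, so $y_{ij}\ge e^{-2}$. The matrix with entries $w'_{ij}=\mathbf 1\{(i,j)\in A\times B\}+1/n$ lies in $\mathcal W$, and gives (13).

The second claim uses the sampling argument behind margin bounds [19]. By Grothendieck's inequality, a matrix of max-norm at most $1$ lies in twice the convex hull of the rank-one sign matrices [20]. Thus $w=4\,\mathbb E[\xi\zeta^\top]$ for some random sign vectors $\xi,\zeta$.

Fix a power of two $\gamma\in[8/n,1]$ and let $t=\lceil L/\gamma^2\rceil$. By Hoeffding's inequality, some matrix
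$$\tilde w=\frac4t\sum_{l=1}^t\xi_l\zeta_l^\top$$
is entrywise within $\gamma/4$ of $w$. The set $\{\tilde w>\gamma/2\}$ contains $\{w>\gamma\}$ and avoids $E$. It belongs to a family of at most $4^{kt}$ sets that depends only on $U$ and $\gamma$.

A fixed set $G$ avoids $E$ with probability at most $\exp(-\sum_G\alpha_{ij}\beta_{ij})$. By a union bound over the family, except with probability $e^{-L}$,
$$\sum_{w_{ij}>\gamma}\alpha_{ij}\beta_{ij}\le3kt\le\frac{6kL}{\gamma^2}.$$
The entries with $\gamma<w_{ij}\le2\gamma$ thus contribute at most $24kL$ to (14). All entries are at most $2$, and those at most $16/n$ contribute at most $256$ in total. The sum is at most $24nL\log_2n+256\le nL^2$. $\square$

Say that the trajectories are *linked* if, for some $(s,r)$, the pilot has a core and each of $X$ and $Y$ contains at least $97r$ complete excursions from $s$. The preceding propositions give the following guarantee.

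**Theorem 2.** *The test runs in time polynomial in $n$ and $1/\varepsilon$.*

1. *If $\mathrm{Dist}(P,Q)\ge\varepsilon$, it accepts with probability at most $0.01$.*
2. *If $P=Q$ and both trajectories lie in a fixed closed irreducible class, the probability that they are linked and the test rejects is at most $0.01$.*

*Proof.* There are $nT$ pairs, each handled in polynomial time. We may also discard a negligible event for each pair. Fix a pair with a core and condition on its pilot.

The Chernoff bound for a Poisson variable $\hat a$ of mean $a$ gives $\mathbb P(|\sqrt{\hat a}-\sqrt a|\ge y)\le2e^{-y^2}$. Take $y=\sqrt L/4$. Outside a negligible event, (4) holds when $P=Q$, and fails in case (i) of Proposition 5.

Now condition also on the batches with $h=0$, and assume (14). The terms of $S$ are independent and at most $2$ in absolute value. Its mean is $\mu=\sum w_{ij}(\alpha_{ij}-\beta_{ij})^2$, and its variance is at most
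$$\sum w_{ij}^2(\alpha_{ij}+\beta_{ij})^2\le2\mu+4nL^2.$$
By Bernstein's inequality, except with probability $2e^{-L}$,
$$|S-\mu|\le\sqrt{2L(2\mu+4nL^2)}+3L\le\frac\mu2+\sqrt n\,L^2. \tag{15}$$
If $P=Q$, then $\mu=0$ and (5) holds.

Suppose instead that (ii) holds and (i) does not. On $A\times B$ we have $\min(a_{ij},b_{ij})\le Te^{-L}$, so this rectangle avoids $E$ outside a negligible event. The failure of (i) also gives $a_{ij}\le2L$ there. Using $\alpha_{ij}\ge a_{ij}/(1+a_{ij})$, we get
$$\sum_{A\times B}|\alpha_{ij}-\beta_{ij}|\ge\sum_{A\times B}\Big(\frac{a_{ij}}{3L}-Te^{-L}\Big)\ge n^{5/4}L^2.$$
The Cauchy–Schwarz inequality and (13) yield
$$\mu\ge\frac{n^{5/2}L^4}{e^2k^2}>4\sqrt n\,L^2.$$
By (15), check (5) fails. Hence no pair passes when the chains are far, which proves the first claim.

For the second claim, it remains to show that the departures do not run out for a pair $(s,r)$ that links the trajectories. Apply Proposition 2 to both of them. Each $j\in U$ is visited by at least $4L$ pilot excursions, so $rq_{sj}\ge L$. Every block of $r$ excursions then contains at least $N_j/16$ departures from $j$.

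Both $Y$ and the part of $X$ after the pilot contain $96$ disjoint blocks, and hence at least $6N_j$ departures from $j$. The number requested from each is $\mathrm{Poi}(3N_j)$, which exceeds $6N_j$ with probability at most $e^{-N_j}\le e^{-4L}$. $\square$

Theorem 2 rejects far chains however the trajectories were started. The sampling protocol is needed only to link them when the chains are equal.

## V. SAMPLING PROTOCOLS

We now show that both protocols link the trajectories under the null hypothesis. The argument partitions the states in the commute time metric by region growing [21]. Partitions of undirected graphs into sets of small resistance diameter appear in [22], and partitions of a known chain are used for testing in [3]. Here the radii depend on the trajectory, and the partition is used only in the analysis.

**Proposition 7.** *Let $Z_0,\dots,Z_T$ be a trajectory of an irreducible chain on at most $n$ states, with any initial law. Let $\tau$ be an independent uniform time in $\{0,\dots,T\}$, and let $J=50000$. With probability at least $0.97$, there is an integer $r\ge1$ such that, for $s=Z_\tau$:*

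1. *Each of the intervals $[0,\tau]$ and $[\tau,T]$ contains at least $Jr$ complete excursions from $s$.*
2. *Every block of $r$ consecutive excursions from $s$ within $[0,T]$, taken as a pilot, has a core.*

*Proof.* Let $V_i$ be the number of times $t\in\{0,\dots,T\}$ with $Z_t=i$, and let $\ell_i=V_i/\pi_i$. Give step $t$ the length $\kappa(Z_t,Z_{t+1})/\ell_{Z_t}$, and let $\Phi$ be the total length. If a step is the $h$-th departure from $i$, then $V_i\ge h$. By Proposition 1,
$$\mathbb E\Phi\le\sum_{h=1}^T\frac1h\sum_{i,j}\pi_iP_{ij}\,\kappa(i,j)\le2n(1+\log T).$$
With probability at least $0.98$, both $\Phi\le nL$ and the conclusions of Proposition 2 hold. Fix such a trajectory.

*Step 1: a partition with few crossings.* Start with the set of visited states. Among those that remain, choose a center $o$ with the largest $\ell_o$. For $0\le y\le L^{-3}$, let $K(y)$ consist of the remaining states $j$ with $\kappa(o,j)\le y\ell_o$. Let $g(y)$ count the steps between remaining states that have exactly one endpoint in $K(y)$, and put
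$$W(y)=1+\int_0^yg(y')\,dy'.$$
By the triangle inequality and the choice of $o$, a step contributes at most its length to this integral. It contributes only if it has an endpoint in $K(y)$. In particular $W\le1+\Phi$. Since $\int_0^{L^{-3}}g/W=\log W(L^{-3})$, some $y$ satisfies
$$g(y)\le L^3\log(1+\Phi)\,W(y).$$
Remove $K(y)$ as a cluster and repeat. Each step contributes to $W$ for at most one cluster. The number of steps between different clusters is therefore at most
$$L^3\log(1+\Phi)\,(n+\Phi)\le nL^5.$$

*Step 2: typical times.* For a cluster $K$, let $V(K)=\sum_{j\in K}V_j$, and let $e(K)$ be the number of steps that leave $K$. Call $K$ *dense* if
$$V(K)\ge\frac T{nL^6}\,\big(|K|+e(K)\big).$$
Since $\sum_K(|K|+e(K))\le2nL^5$, at most $2T/L$ times are spent in clusters that are not dense.

Put $r_i=\lfloor V_i/L\rfloor$. At most a fraction $2J/L$ of all times are among the first or last $Jr_i$ visits to their state $i$. With probability at least $0.99$, the time $\tau$ is of neither kind. Then $s=Z_\tau$ lies in a dense cluster $K$, and the first claim holds with $r=r_s$.

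*Step 3: the cluster is a core.* Let $o$ be the center of $K$. For $j\in K\setminus\{o\}$, (2) gives $q_{oj}\ge L^3/V_o$, and in particular $V_o\ge L^3$. Apply Proposition 2 to the $V_o-1$ excursions from $o$. With the maximality of $\ell_o$, this gives
$$\ell_o/8\le\ell_j\le\ell_o\qquad(j\in K).$$
For $j\in K\setminus\{s\}$, it follows that $\kappa(s,j)\le16\ell_s/L^3$, and so $q_{sj}\ge L^3/(16V_s)$. This implies $V_s\ge L^3/16$ if $|K|>1$, and density implies the same if $K=\{s\}$. Hence $r\ge V_s/(2L)$, and $rq_{sj}\ge L^2/32$ for every $j\in K$.

Take any block of $r$ excursions from $s$ within $[0,T]$. By Proposition 2, each $j\in K$ is visited by at least $L^2/64\ge4L$ of them, and its count satisfies
$$N_j\ge\frac{r\pi_j}{4\pi_s}\ge\frac{\pi_j\ell_s}{8L}\ge\frac{V_j}{64L}.$$
The block has $\partial K\le e(K)$. By density and (1),
$$N(K)\ge\frac T{64\,nL^7}\,(|K|+\partial K)>m\,(|K|+\partial K).$$
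Thus $K$ is a core. $\square$

### A. A Single Change of Dynamics

The first protocol compares one system before and after an intervention. It needs neither a reset nor an assumption on the initial state.

**Corollary 1.** *In the switch protocol, the test is correct for all stochastic matrices $P,Q$ and all initial states, with horizon*
$$T=O\Big(\frac{n^{9/4}}\varepsilon\log^{14}\frac n\varepsilon\Big).$$
*The optimal horizon is $\tilde\Theta(n^{9/4}/\varepsilon)$.*

*Proof.* Far pairs are rejected by Theorem 2. If $P=Q$ is irreducible, the concatenation of $X$ and $Y$ is a trajectory of $P$ that is independent of $\tau$. By Proposition 7, the two parts are linked with probability at least $0.97$. The test thus accepts with probability at least $0.96$.

For fixed $T$, the acceptance probability is continuous in $P$, and irreducible matrices are dense. The same bound therefore holds for all $P=Q$. The lower bound is Theorem 1. $\square$

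Since Theorem 1 allows any number of adaptive switches, further switches can improve the worst-case horizon only by logarithmic factors.

### B. A Common Stationary State

The second protocol compares two independent runs from the same state.

**Corollary 2.** *In the fork protocol, the test is correct for all stochastic matrices $P,Q$, with the same horizon $T$. The optimal horizon is $\tilde\Theta(n^{9/4}/\varepsilon)$.*

*Proof.* Only the case $P=Q$ needs an argument. After conditioning on the closed class of $X_0$, we may assume that the chain is irreducible. Take an infinite stationary trajectory $Z$ and an independent uniform $\tau\in\{0,\dots,T\}$. Then $(Z_\tau,\dots,Z_{\tau+T})$ has the law of $X$.

Let $R_X$ and $R_Y$ count the complete excursions from $s=X_0$ in the two trajectories. By Proposition 7, with probability at least $0.97$ there is an $r$ such that the pilot $(s,r)$ has a core and $R_X\ge Jr$.

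Given $s$, let $r_0$ be the least integer such that $r_0$ excursions take more than $T$ steps with probability at least $0.01$. Minimality gives $\mathbb P(R_Y<r_0-1\mid s)<0.01$. Independence of the excursions gives
$$\mathbb P(R_X\ge500r_0\mid s)\le0.99^{500}<0.01.$$
Outside these two events, $R_Y+1>R_X/500\ge100r$, so the trajectories are linked. By Theorem 2, the test accepts with probability at least $0.94$. $\square$

## VI. CONCLUDING REMARKS

We showed that testing the equality of two arbitrary Markov chains takes $\tilde\Theta(n^{9/4}/\varepsilon)$ steps under either protocol, and that a polynomial-time test attains this rate. The two bounds describe the same mechanism. A far pair may expose its difference only once every $n/\varepsilon$ steps, spread over about $n^2$ transitions and hidden behind about $n$ shared ones. After $\Lambda$ exposures, the collision signal is about $\Lambda^2/n^2$ and the noise is about $\sqrt n$. These balance at $\Lambda=n^{5/4}$.

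We have not optimized the logarithmic factors. Our lower bound relies on a long directed cycle, and it does not determine the rate for reversible chains with unknown, possibly different, stationary distributions.

## REFERENCES

[1] C. Daskalakis, N. Dikkala, and N. Gravin, "Testing symmetric Markov chains from a single trajectory," *COLT*, 2018.

[2] D. Kazakos, "The Bhattacharyya distance and detection between Markov chains," *IEEE Trans. Inf. Theory*, 1978.

[3] Y. Cherapanamjeri and P. L. Bartlett, "Testing symmetric Markov chains without hitting," *COLT*, 2019.

[4] S. Fried and G. Wolfer, "Identity testing of reversible Markov chains," *AISTATS*, 2022.

[5] G. Wolfer and S. Watanabe, "A geometric reduction approach for identity testing of reversible Markov chains," arXiv:2302.08059, 2023.

[6] G. Wolfer and A. Kontorovich, "Minimax testing of identity to a reference ergodic Markov chain," *AISTATS*, 2020.

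[7] S. O. Chan, Q. Ding, and S. H. Li, "Learning and testing irreducible Markov chains via the $k$-cover time," *ALT*, 2021.

[8] Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," *NeurIPS*, 2021.

[9] "Mixing-agnostic estimation of Markov chains," arXiv:2612.27428, 2026.

[10] P. Glynn, R. Johari, and M. Rasouli, "Adaptive experimental design with temporal interference: A maximum likelihood approach," *NeurIPS*, 2020.

[11] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing closeness of discrete distributions," *J. ACM*, 2013.

[12] S. O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," *SODA*, 2014.

[13] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," *FOCS*, 2016.

[14] P. Billingsley, "Statistical methods in Markov chains," *Ann. Math. Statist.*, 1961.

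[15] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

[16] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, 2014.

[17] R. M. Foster, "The average impedance of an electrical network," *Reissner Anniversary Volume*, 1949.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[19] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, 1998.

[20] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," *COLT*, 2005.

[21] N. Garg, V. V. Vazirani, and M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications," *SIAM J. Comput.*, 1996.

[22] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan, "Graph clustering using effective resistance," *ITCS*, 2018.
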